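\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lip}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}_N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Minimax Rates for Learning the Law of a Diffusion\\ in Wasserstein Distance from Independent Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models based on stochastic differential equations are commonly trained and judged in the Wasserstein distance on path space. We determine the minimax rate for this loss, given $N$ independent paths of a $d$-dimensional diffusion with additive noise and an unknown bounded $\beta$-H\"older drift, $\beta\ge1$. The rate is exactly $N^{-1/2}$ for $d\le3$, even if the drift is only Lipschitz. For $d\ge4$ it is $N^{-(\beta+2)/(2\beta+d)}$, up to a factor $\log^3N$. No ergodicity is assumed. The main tool is a stability inequality that bounds the Wasserstein distance between two path laws by a norm of order $-2$ of the difference of the drifts. The synchronous coupling cannot go beyond order $-1$.
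\end{abstract}

\section{Introduction}

How many trajectories are needed to learn to generate a diffusion? Let $X=(X_t)_{t\in[0,1]}$ solve the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
\dd X_t=b(X_t)\,\dd t+\dd B_t,\qquad X_0\sim\mu,
\end{equation}
in $\R^d$, where the Brownian motion $B$ is independent of $X_0$. Write $P_b$ for the law of $X$ on $\mathcal C=C([0,1];\R^d)$, a space we equip with the norm $\|x\|=\sup_t|x_t|$. A learner who does not know $b$ receives independent paths $X^{(1)},\dots,X^{(N)}$ from $P_b$ and returns a law $\hat P$ on $\mathcal C$. The loss is the Wasserstein distance
\begin{equation}\label{eq:W}
\W(\hat P,P_b)=\inf_{Y\sim\hat P,\;X\sim P_b}\E\|Y-X\|=\sup_F\Big|\int F\,\dd\hat P-\int F\,\dd P_b\Big|.
\end{equation}
The infimum is over all couplings, and the supremum is over all $1$-Lipschitz discriminators $F:\mathcal C\to\R$.

\subsection{Literature Review}

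The loss \eqref{eq:W} underlies the training of neural SDEs as infinite-dimensional generative adversarial networks \citep{Kidger}. Related path-space losses and error bounds are studied by \citet{Xia} and \citet{Zou}. In finite dimension the statistical theory is well developed: an $s$-smooth density on a cube of dimension $d\ge3$ is learned at the minimax rate $N^{-(s+1)/(2s+d)}$ \citep{Liang,NWB}. Rates for processes with a fixed number of time steps are given by \citet{Backhoff}. In continuous time, the empirical measure of Brownian paths converges only at the rate $(\log N)^{-1/2}$ \citep{Dereich,BLG}. To our knowledge, the minimax rate for \eqref{eq:sde}--\eqref{eq:W} has not been determined.

The natural approach is to estimate $b$ and return $P_{\hat b}$. Least squares drift estimators for independent paths are analyzed by \citet{CGC}, \citet{Denis} and \citet{Zhao}. Girsanov's theorem or Gr\"onwall's lemma transfers the $L^2$ error of the drift to the path law, which gives at best the regression rate $N^{-\beta/(2\beta+d)}$. The strongest stability estimates that we know drive both equations with the same Brownian motion and bound the distance between the solutions by a Sobolev norm of order $-1$ of the drift error \citep[Theorem 1.2]{GL}. This gain of one derivative corresponds to the exponent $(\beta+1)/(2\beta+d)$.

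Faster rates are known for objects much simpler than the path law. \citet{NR} obtain parametric rates for smooth functionals of a periodic drift when $d\le3$. From one ergodic path of length $T$ on a compact manifold of dimension $d\ge5$, \citet{Divol} estimate an $\ell$-smooth invariant density in the quadratic Wasserstein distance at the minimax rate $T^{-(\ell+1)/(2\ell+d-2)}$. For $\ell=\beta+1$, their exponent is $(\beta+2)/(2\beta+d)$.

\subsection{Contribution and Organization}

Theorem~\ref{thm:main} shows that the minimax exponent for the entire path law is
\[
\min\Big\{\frac12,\ \frac{\beta+2}{2\beta+d}\Big\}.
\]
Thus the infinite-dimensional law has the same exponent as the $d$-dimensional invariant measure. For a Lipschitz drift in dimension four, the exponent is $1/2$, against $1/6$ for the Girsanov argument and $1/3$ for the synchronous coupling.

The new ingredient is Theorem~\ref{thm:stab}, which gains two derivatives. We cut time into short blocks and integrate by parts along a perturbation that translates the path on one block and then brings it back. These perturbations barely overlap, so the corresponding gradients of a Lipschitz discriminator are summable over the blocks.

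Several ideas come from earlier work. \citet{AJK} showed, for the scalar Euler scheme, that the path-space Wasserstein distance can be of smaller order than the synchronous error. Freezing the drift over a short window to expose a Gaussian variable is a technique of \citet{FP}. In the statistical step we pool the noise of all paths into one martingale whose bracket is the empirical norm. This is the device by which \citet{Zhao}, building on \citet{Oga}, dispense with ergodicity.

Section~\ref{sec:main} defines the estimator and states the results. Section~\ref{sec:example} compares the couplings on an example. Section~\ref{sec:proof} proves the results from three lemmas, whose proofs are in Appendix~\ref{app}.

\subsection{Notations}

We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_q$ for the norm of $L^q(\R^d)$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameters $\beta,K$ introduced below. For $k\in\Z^d$, the relation $u\lesssim_k v$ means $u\le Ce^{C|k|}v$, and $u\asymp_kv$ means that it holds in both directions. The operator $T_v$ is convolution with $\mathcal N(0,vI_d)$, and $\Delta$ is the Laplacian. When convenient, $B$ and $X$ are continued past time $1$.

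\section{Mathematical Setting and Main Result}\label{sec:main}

\subsection{Drift Class and a Norm of Order $-2$}

Let $\Lip(K)$ be the set of $K$-Lipschitz maps $b:\R^d\to\R^d$ with $\|b\|_\infty\le K$. For $\beta\ge1$, let $\Sigma(\beta,K)$ consist of those $b\in\Lip(K)$ whose partial derivatives of order $\lceil\beta\rceil-1$ exist and are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $K$. In particular, $\Sigma(1,K)=\Lip(K)$.

Fix a standard Littlewood--Paley decomposition $\Lambda_jf=\kappa_j*f$, $j\ge0$. The $\kappa_j$ are Schwartz functions whose Fourier transforms sum to one. The spectrum of $\kappa_0$ lies in the ball of radius $2$. For $j\ge1$, the kernel $\kappa_j=2^{(j-1)d}\kappa_1(2^{j-1}\cdot)$ has its spectrum in the annulus with radii $2^{j-1}$ and $2^{j+1}$. For bounded $f$, set
\begin{equation}\label{eq:norm}
\|f\|_*=\sum_{j\ge0}(1+j)^{3/2}\,4^{-j}\,\|\Lambda_jf\|_\infty .
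\end{equation}
This is the norm of the Besov space $B^{-2}_{\infty,1}$ with a logarithmic weight, and $\|f\|_*\le C\|f\|_\infty$. For $g=\Lambda_jf$ we have the classical inequalities \citep[Lemmas 2.1 and 2.4]{BCD}
\begin{equation}\label{eq:bern}
\|\nabla g\|_\infty\le C2^j\|g\|_\infty,\qquad
\|g\|_\infty\le C2^{jd/q}\|g\|_q,\qquad
\|T_vg\|_\infty\le Ce^{-cv4^j}\|g\|_\infty .
\end{equation}
The second is uniform in $q\ge1$, and the third requires $j\ge1$.

\subsection{Estimator and Loss Function}

Fix a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose translates $\chi_k=\chi(\cdot-k)$, $k\in\Z^d$, sum to one. We estimate $b$ separately on each cube $Q_k=k+[-1,1]^d$. Its effective sample size and resolution are
\[
n_k=Ne^{-|k|^2/2},\qquad J_k=\big\lceil n_k^{1/(2\beta+d)}\big\rceil .
\]
If $n_k<3$, put $\hat b_k=0$. Otherwise, partition $Q_k$ into cubic cells of side $1/J_k$. Let $\mathcal V_k$ be the space of real functions that vanish outside $Q_k$ and are polynomials of degree at most $\lceil\beta\rceil$ on each cell. Let $\tilde b_k$ minimize the least squares loss
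\[
\frac1N\sum_{l=1}^N\Big[\int_{1/2}^1|f(X^{(l)}_t)|^2\,\dd t-2\int_{1/2}^1f(X^{(l)}_t)\cdot\dd X^{(l)}_t\Big]
\]
over $f\in\mathcal V_k^d$, with $\tilde b_k=0$ if there is no unique minimizer. Discarding early times avoids the possible singularity of the occupation density near the starting point.

Next, choose $\hat b_k\in\Lip(K)$ such that
\begin{equation}\label{eq:proj}
\|\chi_k(\hat b_k-\tilde b_k)\|_*\le\inf_{f\in\Lip(K)}\|\chi_k(f-\tilde b_k)\|_*+\frac1N .
\end{equation}
This is a convex problem. A measurable choice is the first admissible element of a fixed sequence in $\Lip(K)$ that is dense for uniform convergence on $Q_k$. Finally, set
\[
\hat b=\sum_{k\in\Z^d}\chi_k\hat b_k .
\]
Then $\|\hat b\|_\infty\le K$ and $\hat b\in\Lip(K')$, where $K'\ge K$ depends only on $d$ and $K$. The estimator of the path law is $P_{\hat b}$.

\subsection{Assumptions and Main Result}

The following assumptions are in force throughout.

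\begin{assumption}\label{as:b}
The parameters $\beta\ge1$ and $K>0$ are known, the true drift lies in $\Sigma(\beta,K)$, and $N\ge3$.
\end{assumption}

\begin{assumption}\label{as:mu}
The initial law $\mu$ is known and is supported in the unit ball. It may be a point mass.
\end{assumption}

For real $n\ge3$, define
\[
\phi_n=\begin{cases}n^{-1/2},&d\le3,\\ n^{-(\beta+2)/(2\beta+d)}\log^3n,&d\ge4.\end{cases}
\]

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:b} and~\ref{as:mu},
\[
c\,N^{-\min\{\frac12,\frac{\beta+2}{2\beta+d}\}}
\le\inf_{\hat P}\sup_{b\in\Sigma(\beta,K)}\E\,\W(\hat P,P_b)
\le\sup_{b\in\Sigma(\beta,K)}\E\,\W(P_{\hat b},P_b)\le C\phi_N,
\]
where the infimum is over all estimators based on the $N$ paths.
\end{thm}

\begin{rem}
The lower bound uses only discriminators of the form $\int_0^1f(x_t)\,\dd t$ with $f$ Lipschitz. The theorem therefore also holds when $\mathcal C$ carries the $L^q[0,1]$ norm, for any $q\ge1$. For $d\le4$, the estimator built with $\beta=1$ attains the stated upper bound for every $\beta$, so the smoothness need not be known.
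\end{rem}

The upper bound comes from the following deterministic inequality.

\begin{thm}\label{thm:stab}
There is a constant $C$, depending only on $d$ and $K$, such that
\[
\W(P_b,P_{b'})\le C\|b-b'\|_*\qquad\text{for all }b,b'\in\Lip(K).
\]
\end{thm}

Neither continuous observation nor knowledge of $\mu$ is essential.

\begin{cor}\label{cor}
\begin{enumerate}
\item[(i)] The bounds on the minimax risk in Theorem~\ref{thm:main} remain valid if the paths are observed only at the times $0,1/m,\dots,1$, where $m\ge N^2$.
\item[(ii)] Suppose that $\mu$ is unknown and ranges over a class of laws on the unit ball. Let $s_N$ be the minimax Wasserstein risk of this class for $N$ independent samples. Then the minimax risk for the path law lies between $c\,(s_N+N^{-\min\{\frac12,\frac{\beta+2}{2\beta+d}\}})$ and $C(s_N+\phi_N)$.
\end{enumerate}
\end{cor}

\section{An Oscillating Drift}\label{sec:example}

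\subsection{Comparison with the Synchronous Coupling}

Let $d=1$ and $X_0=0$. We compare Brownian motion with the solution $X$ for the drift $h(x)=J^{-1}\cos(Jx)$, where $J$ is large. Girsanov's theorem and Pinsker's inequality bound the total variation distance by $J^{-1}$. Put $u(x)=-2J^{-3}\cos(Jx)$, so that $h=u''/2$.

Drive $X$ by $B$. Since $h$ is $1$-Lipschitz, It\^o's formula gives
\[
2\|X-B\|\ge\sup_t\Big|\int_0^th(B_s)\,\dd s\Big|\ge\sup_t\Big|\int_0^tu'(B_s)\,\dd B_s\Big|-4J^{-3}.
\]
By Davis' inequality, the last supremum has mean at least $cJ^{-2}\,\E\int_0^1\sin^2(JB_s)\,\dd s$. The synchronous coupling therefore costs at least $cJ^{-2}$.

The optimal coupling is much cheaper:
\[
J^{-3}\le\W(P_0,P_h)\le CJ^{-3}\log^{3/2}J.
\]
The upper bound is Theorem~\ref{thm:stab}. For the lower bound, It\^o's formula for $u(X)$ yields
\[
J^3\,\E X_1=2-2\,\E\cos(JX_1)-\E\int_0^1\sin(2JX_t)\,\dd t .
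\]
Replacing $X$ by $B$ on the right changes it by $O(J^{-1})$, so it tends to $2$, while $\E B_1=0$.

\subsection{Conclusion}

The synchronous coupling gains only one derivative. The order $-2$ in Theorem~\ref{thm:stab} is optimal, apart from the logarithmic weight. We do not determine the power of the logarithm in the minimax rate for $d\ge4$. We also do not treat unbounded drifts, smoothness $\beta<1$, or state-dependent noise. Our upper bound concerns the estimator above and makes no claim about adversarial training.

\section{Proof of the Main Result}\label{sec:proof}

We first bound the Wasserstein distance by local drift errors (Proposition~\ref{prop:loc}). We then bound these errors for our estimator (Proposition~\ref{prop:stat}), and finally prove the lower bound (Proposition~\ref{prop:low}).

\subsection{Upper Bound of $\W(P_b,P_{b'})$}

Together with Theorem~\ref{thm:stab}, we prove a version that discounts the regions that paths rarely visit.

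\begin{prop}\label{prop:loc}
For all $b,b'\in\Lip(K)$,
\[
\W(P_b,P_{b'})\le C\sum_{k\in\Z^d}e^{-|k|^2/3}\,\|\chi_k(b-b')\|_* .
\]
\end{prop}

Both statements follow from the next lemma, which is the heart of the paper.

\begin{lem}\label{lem:key}
Let $X$ solve \eqref{eq:sde} with $b\in\Lip(K)$, started from any point $x\in\R^d$. Let $F$ be $1$-Lipschitz on the set of paths that start at $x$. If $g=\Lambda_jf$ for a bounded $f:\R^d\to\R^d$ and some $j\ge0$, then
\[
\Big|\E\Big[F(X)\int_0^1g(X_t)\cdot\dd B_t\Big]\Big|\le C(1+j)^{3/2}\,4^{-j}\,\|g\|_\infty,
\]
where $C$ depends only on $d$ and $K$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:stab} and Proposition~\ref{prop:loc}]
If $f$ is bounded and Lipschitz, then $\sum_j\Lambda_jf$ converges to $f$ uniformly. Summing Lemma~\ref{lem:key} over $j$ gives, for every starting point,
\begin{equation}\label{eq:resp}
\Big|\E\Big[F(X)\int_0^1f(X_t)\cdot\dd B_t\Big]\Big|\le C\|f\|_* .
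\end{equation}

Let $h=b'-b$ and $b_\lambda=b+\lambda h$, which lies in $\Lip(K)$ for $\lambda\in[0,1]$. Write $\E_\lambda$ for expectation under $P_{b_\lambda}$, and $B$ for the corresponding driving Brownian motion. By Girsanov's theorem,
\[
\frac{\dd P_{b_{\lambda+s}}}{\dd P_{b_\lambda}}=\exp\Big(s\int_0^1h(X_t)\cdot\dd B_t-\frac{s^2}2\int_0^1|h(X_t)|^2\,\dd t\Big).
\]
As $h$ is bounded, this density is differentiable in $L^2$ at $s=0$. Hence, for every $1$-Lipschitz $F$,
\begin{equation}\label{eq:deriv}
\frac{\dd}{\dd\lambda}\E_\lambda F(X)=\E_\lambda\Big[F(X)\int_0^1h(X_t)\cdot\dd B_t\Big].
\end{equation}
Condition on $X_0$, apply \eqref{eq:resp}, and use the mean value theorem in $\lambda$. This proves Theorem~\ref{thm:stab}.

For the proposition, insert $h=\sum_k\chi_kh$ in \eqref{eq:deriv}. The resulting series of stochastic integrals converges in $L^2$ by dominated convergence. Let $\sigma$ be the first time that $X$ is in $Q_k$. The $k$-th term equals
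\[
\E_\lambda\Big[\one_{\{\sigma<1\}}\,F(X)\int_\sigma^{\sigma+1}(\chi_kh)(X_t)\cdot\dd B_t\Big],
\]
because the integrand vanishes before $\sigma$, and the integral over $[1,\sigma+1]$ is centered given the path up to time $1$. Given the path up to time $\sigma<1$, the variable $F(X)$ is a $1$-Lipschitz function of $(X_{\sigma+t})_{t\in[0,1]}$. By the strong Markov property and \eqref{eq:resp}, the term is at most $C\,\PP(\sigma<1)\|\chi_kh\|_*$ in absolute value. Finally,
\[
\PP(\sigma<1)\le\PP\big(\|B\|\ge|k|-\sqrt d-1-K\big)\le Ce^{-|k|^2/3},
\]
since $\E\exp(s\|B\|^2)<\infty$ for every $s<1/2$.
\end{proof}

\subsection{Upper Bound of $\E\|\chi_k(\hat b_k-b)\|_*$}

\begin{prop}\label{prop:stat}
For all $k\in\Z^d$ and $b\in\Sigma(\beta,K)$,
\[
\E\|\chi_k(\hat b_k-b)\|_*\lesssim_ke^{|k|^2/4}\phi_N .
\]
\end{prop}

The proof needs two lemmas. Fix $k$, and abbreviate $r=e^{-|k|^2/2}$, $n=n_k=Nr$, $J=J_k$ and $\mathcal V=\mathcal V_k$. Let $p_t$ be the density of $X_t$. Set $\rho=\int_{1/2}^1p_t\,\dd t$ and $\rho(f)=\int f\rho$.

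\begin{lem}\label{lem:dens}
Let $b\in\Lip(K)$. The transition density satisfies $p_t(x,y)\le Ct^{-d/2}$ for $t\le1$. Moreover, for $y,y'\in Q_k$,
\[
\rho(y)\asymp_kr,\qquad|\nabla\rho(y)|\lesssim_kr,\qquad
|\nabla\rho(y)-\nabla\rho(y')|\lesssim_kr\,|y-y'|\log\big(2+|y-y'|^{-1}\big).
\]
\end{lem}

Suppose that $n\ge3$. The least squares problem splits over coordinates. In its analysis, $b$, $\tilde b_k$ and $B^{(l)}$ stand for one fixed coordinate, where $B^{(l)}$ drives the $l$-th path. Define
\[
\rho_N(f)=\frac1N\sum_{l=1}^N\int_{1/2}^1f(X_t^{(l)})\,\dd t,\qquad
\M(f)=\frac1N\sum_{l=1}^N\int_{1/2}^1f(X_t^{(l)})\,\dd B^{(l)}_t .
\]
For a cell $A$ with center $y_A$, let $\psi_A(y)$ be the vector of monomials of degree at most $\lceil\beta\rceil$ in $J(y-y_A)$, multiplied by $\one_A(y)$. Put
\[
G_A=\rho(\psi_A\psi_A^\top),\qquad\hat G_A=\rho_N(\psi_A\psi_A^\top),\qquad a=rJ^{-d}.
\]
By Lemma~\ref{lem:dens} and rescaling, all eigenvalues of $G_A$ are $\asymp_ka$. Hence the $L^2(\rho)$ projection $\Pi$ onto $\mathcal V$ satisfies $\|\Pi f\|_\infty\lesssim_k\|f\|_\infty$. Comparing with the Taylor polynomial of $b$ on each cell, we see that $D=b\one_{Q_k}-\Pi b$ satisfies
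\begin{equation}\label{eq:D}
\|D\|_\infty\lesssim_kJ^{-\beta},\qquad\rho(fD)=0\quad\text{for all }f\in\mathcal V.
\end{equation}
Finally, let
\[
\gamma=\begin{cases}J^{-1},&d\le2,\\J^{-2},&d\ge3,\end{cases}\qquad
\delta=J^{-\beta}\sqrt{\log J},\qquad\omega=\sqrt\gamma\,\delta .
\]
Up to a constant, $\gamma$ bounds the mean time that a path spends in one cell.

\begin{lem}\label{lem:conc}
There is a constant $C_0$ such that, if $n\ge3$ and $J\ge C_0e^{C_0|k|}$, some event $\Omega$ with $\PP(\Omega^c)\le2/n$ has the following properties.
\begin{enumerate}
\item[(i)] On $\Omega$, every cell $A$ satisfies $\hat G_A\succeq G_A/2$ and
\[
|\hat G_A-G_A|\lesssim_ka\omega,\qquad|\rho_N(\psi_AD)|\lesssim_ka\omega J^{-\beta},\qquad|\M(\psi_A)|\lesssim_ka\delta .
\]
\item[(ii)] For every deterministic $f\in\mathcal V$ and every $q\ge2$,
\[
\big(\E[|\M(f)|^q\one_\Omega]\big)^{1/q}\le C\sqrt{q\,\rho(f^2)/N}.
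\]
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
We always have $\|\chi_k(\hat b_k-b)\|_*\le C$ and $e^{|k|^2/4}\phi_N\ge n^{-1/2}$. This settles the cases $n<3$ and $J<C_0e^{C_0|k|}$, since in both of them $n\lesssim_k1$.

In the remaining case Lemma~\ref{lem:conc} applies. By \eqref{eq:proj},
\[
\|\chi_k(\hat b_k-b)\|_*\le2\|\chi_k(\tilde b_k-b)\|_*+1/N .
\]
Also $\phi_n\le(N/n)^{1/2}\phi_N=e^{|k|^2/4}\phi_N$, and the event $\Omega^c$ contributes at most $C/n$ to the risk. It thus suffices to prove, for each coordinate, that
\begin{equation}\label{eq:goal}
\E\big[\|\chi_k(\tilde b_k-b)\|_*\one_\Omega\big]\lesssim_k\phi_n .
\end{equation}
We shall use that $n^{-1/2}$ is comparable to $J^{-\beta-d/2}$, and that $J^{-\beta-2}\log^3J\le C\phi_n$ in every dimension.

On $\Omega$, the normal equations give $\tilde b_k-b=\eta-D+R$ on $Q_k$, where
\begin{align*}
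\eta&=\sum_A\psi_A^\top G_A^{-1}\M(\psi_A),\\
R&=\sum_A\psi_A^\top\big[(\hat G_A^{-1}-G_A^{-1})\M(\psi_A)+\hat G_A^{-1}\rho_N(\psi_AD)\big].
\end{align*}
Lemma~\ref{lem:conc}(i) shows that $\|\eta\|_\infty\lesssim_k\delta$ and $\|R\|_\infty\lesssim_k\omega\delta$ on $\Omega$.

\emph{Step 1: the remainder.}
Since $\beta\ge1$, the quantity $\omega\delta=\sqrt\gamma J^{-2\beta}\log J$ is at most $J^{-\beta-2}\log J$ for $d\ge3$. For $d\le2$ it is at most $J^{-\beta-3/2}\log J\le Cn^{-1/2}$. Hence $\|\chi_kR\|_*\lesssim_k\phi_n$ on $\Omega$.

\emph{Step 2: high frequencies.}
On $\Omega$, the indices with $2^j>J$ contribute to $\|\chi_k(\eta-D)\|_*$ at most
\[
CJ^{-2}(\log J)^{3/2}\,\|\eta-D\|_\infty\lesssim_kJ^{-\beta-2}\log^2J\le C\phi_n .
\]

From now on $2^j\le J$. Put $w=\chi_k/\rho$ and $f_x(y)=\kappa_j(x-y)w(y)$, so that $\Lambda_j(\chi_ku)(x)=\rho(f_xu)$ for every bounded $u$. By Lemma~\ref{lem:dens}, we have $|w|+|\nabla w|\lesssim_k1/r$, and the oscillation of $\nabla w$ on a cell is $\lesssim_k(rJ)^{-1}\log J$.

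\emph{Step 3: low frequencies of the bias.}
Let $\pi_x\in\mathcal V$ equal, on each cell $A$, the first-order Taylor polynomial of $f_x$ at $y_A$. Write $S_{A,\nu}=\sup_{y\in A}|\nabla^\nu\kappa_j(x-y)|$. Then
\[
\sup_A|f_x-\pi_x|\lesssim_kr^{-1}J^{-2}\,(S_{A,2}+S_{A,1}+S_{A,0}\log J).
\]
The cells have side at most $2^{-j}$ and $\kappa_j$ is a rescaled Schwartz function, so $J^{-d}\sum_AS_{A,\nu}\le C2^{j\nu}$ for $\nu\le2$. By \eqref{eq:D}, uniformly in $x$,
\[
|\Lambda_j(\chi_kD)(x)|=\big|\rho\big((f_x-\pi_x)D\big)\big|\lesssim_kJ^{-\beta-2}(4^j+\log J).
\]
With the weights in \eqref{eq:norm}, these bounds sum to $\lesssim_kJ^{-\beta-2}(\log J)^{5/2}\le C\phi_n$.

\emph{Step 4: low frequencies of the noise.}
The definition of $\eta$ gives
\[
\Lambda_j(\chi_k\eta)(x)=\rho(f_x\eta)=\M(\Pi f_x).
\]
Moreover $\rho((\Pi f_x)^2)\le\rho(f_x^2)\lesssim_ks(x)^2/r$, where $s(x)^2=\int_{Q_k}\kappa_j(x-y)^2\,\dd y$. Both $\|s\|_2$ and $\|s\|_\infty$ are at most $C2^{jd/2}$, and hence so is $\|s\|_q$ for every $q\ge2$. Integrating the $q$-th power of the bound in Lemma~\ref{lem:conc}(ii) over $x$, we obtain
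\[
\big(\E[\|\Lambda_j(\chi_k\eta)\|_q^q\,\one_\Omega]\big)^{1/q}\lesssim_k\sqrt{q\,2^{jd}/n},
\]
uniformly in $q$. Take $q=j+2$ and apply the second inequality in \eqref{eq:bern}. The total contribution to \eqref{eq:goal} is
\[
\lesssim_kn^{-1/2}\sum_{2^j\le J}(1+j)^2\,2^{j(d/2-2)} .
\]
The sum is bounded for $d\le3$ and is at most $CJ^{d/2-2}\log^3J$ for $d\ge4$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower Bound of the Minimax Risk}

\begin{prop}\label{prop:low}
Every estimator $\hat P$ satisfies
\[
\sup_{b\in\Sigma(\beta,K)}\E\,\W(\hat P,P_b)\ge c\max\big\{N^{-1/2},\,N^{-(\beta+2)/(2\beta+d)}\big\}.
\]
\end{prop}

\begin{proof}
Girsanov's theorem gives $\KL(P_b,P_{b'})\le\|b-b'\|_\infty^2/2$.

Consider first the constant drifts $0$ and $(K\wedge1)N^{-1/2}(1,0,\dots,0)$. The divergence between the laws of the samples is at most $1/2$. The time average of the first coordinate separates the two path laws by $cN^{-1/2}$. Le Cam's two-point method gives the first bound.

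For the second bound, fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$. Let $J=\max\{J_0,\lceil N^{1/(2\beta+d)}\rceil\}$ and $\varepsilon=c_1J^{-\beta}$, where $J_0\ge8$ is a large constant and $c_1\le1$ is a small one. For a binary vector $\theta$ indexed by $m\in\{0,\dots,J-1\}^d$, set
\[
b_\theta(x)=\varepsilon\sum_m\theta_m(\nabla\zeta)(Jx-m).
\]
The summands have disjoint supports, and $b_\theta\in\Sigma(\beta,K)$ if $c_1$ is small. The Varshamov--Gilbert lemma provides a set $\Theta$, consisting of $0$ and at least $2^{J^d/8}$ other vectors, with pairwise Hamming distances at least $J^d/8$.

For distinct $\theta,\theta'\in\Theta$, define
\[
u(y)=J^{-3}\sum_m(\theta_m-\theta'_m)\zeta(Jy-m),\qquad F(x)=-\frac12\int_0^1\Delta u(x_t)\,\dd t .
\]
The third derivatives of $u$ are bounded by $C$, so $F$ is $C$-Lipschitz. Applying It\^o's formula under each of the two laws gives
\begin{align*}
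\E_\theta F-\E_{\theta'}F={}&\E_\theta\int_0^1\big[\nabla u\cdot(b_\theta-b_{\theta'})\big](X_t)\,\dd t\\
&+(\E_\theta-\E_{\theta'})\Big[\int_0^1(\nabla u\cdot b_{\theta'})(X_t)\,\dd t-u(X_1)\Big].
\end{align*}
The first integrand equals $\varepsilon J^{-2}\sum_{m:\theta_m\ne\theta'_m}|\nabla\zeta(JX_t-m)|^2$. By Lemma~\ref{lem:dens}, $\rho\ge c$ on $[0,1]^d$, so the first term is at least $c\varepsilon J^{-2}$. In the second term, the bracket is bounded by $CJ^{-3}$, and the two laws are within $C\varepsilon$ in total variation by Pinsker's inequality. For $J_0$ large enough, it follows that
\[
\W(P_{b_\theta},P_{b_{\theta'}})\ge c\,\varepsilon J^{-2}.
\]
On the other hand, $N\,\KL(P_{b_\theta},P_0)\le CN\varepsilon^2\le Cc_1^2J^d$, which is at most $\frac1{16}\log(|\Theta|-1)$ if $c_1$ is small. Under this condition, Theorem 2.5 of \citet{Tsybakov} bounds the minimax risk below by a constant times the separation $\varepsilon J^{-2}=c_1J^{-\beta-2}$.
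\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Proposition~\ref{prop:low}. For the upper bound, apply Proposition~\ref{prop:loc} in $\Lip(K')$ and then Proposition~\ref{prop:stat}:
\[
\E\,\W(P_{\hat b},P_b)\le C\phi_N\sum_{k\in\Z^d}e^{-|k|^2/3+|k|^2/4+C|k|}\le C\phi_N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) The lower bound is inherited from continuous observation. For the upper bound, join consecutive observations by independent Brownian bridges, and apply the estimator to the completed paths. Let $\bar P$ be the law of a completed path. Let $P^{\mathrm{Eu}}$ be the law of the Euler scheme with step $1/m$, whose drift at time $t$ is $b(X_{\lfloor mt\rfloor/m})$. Given the grid values, $P^{\mathrm{Eu}}$ also consists of independent Brownian bridges. The chain rule for relative entropy therefore gives
\[
\KL(P_b,\bar P)\le\KL(P_b,P^{\mathrm{Eu}})=\frac12\,\E\int_0^1|b(X_t)-b(X_{\lfloor mt\rfloor/m})|^2\,\dd t\le\frac Cm .
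\]
The laws of the true and completed samples are thus within $C\sqrt{N/m}\le CN^{-1/2}$ in total variation. Since $\W(P_{\hat b},P_b)\le2K$ always, the risk changes by at most $CN^{-1/2}$.

(ii) The construction of $\hat b$ does not use $\mu$. By Gr\"onwall's lemma, starting the learned SDE from an estimate $\hat\mu$ changes its law by at most $e^{K'}\W(\hat\mu,\mu)$. This gives the upper bound. Conversely, when $b=0$ the paths contain no information on $\mu$ beyond their initial values, and $x\mapsto x_0$ is $1$-Lipschitz. The risk is therefore at least $s_N$. Fixing $\mu$ and applying Proposition~\ref{prop:low} gives the other term.
\end{proof}

\appendix
\section{Detailed Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Normalize $\|g\|_\infty=1$. For a continuous path $w$ with $w_0=0$, let $x^w$ solve $x^w_t=x+\int_0^tb(x^w_s)\,\dd s+w_t$, and set $\Phi(w)=F(x^w)-F(x^0)$. By Gr\"onwall's lemma, $\Phi$ is $e^K$-Lipschitz. In particular, $\E\,\Phi(B)^2\le C$. The stochastic integral is centered, so we may replace $F(X)$ by $\Phi(B)$.

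For $j$ below any fixed constant, the lemma follows from the Cauchy--Schwarz inequality. For larger $j$, let $L\ge1$ be a constant and put
\[
M=\lfloor4^j/(Lj)\rfloor\ge2,\qquad\tau=1/M,\qquad v=\tau/2,\qquad t_i=i\tau,\qquad I_i=[t_i,t_{i+1}].
\]
Then $Lj4^{-j}\le\tau\le2Lj4^{-j}$. By \eqref{eq:bern}, we can fix $L$ so large that
\begin{equation}\label{eq:kill}
\|T_vg\|_\infty\le C8^{-j}.
\end{equation}

\emph{Step 1: the first block.}
The path $B'_t=B_t-B_{t\wedge\tau}$ is independent of the centered variable $\xi_0=\int_{I_0}g(X_t)\cdot\dd B_t$. Hence
\[
|\E[\Phi(B)\xi_0]|=\big|\E\big[(\Phi(B)-\Phi(B'))\xi_0\big]\big|\le C\sqrt\tau\cdot\sqrt\tau\le Cj4^{-j}.
\]

\emph{Step 2: freezing the drift.}
For $1\le i\le M-1$ and $t\in[t_i,t_{i+1})$, define
\[
Y_t=X_{t_{i-1}}+(t-t_{i-1})\,b(X_{t_{i-1}})+B_t-B_{t_{i-1}},\qquad\xi_i=\int_{I_i}g(Y_t)\cdot\dd B_t .
\]
Since $X_t-Y_t=\int_{t_{i-1}}^t(b(X_s)-b(X_{t_{i-1}}))\,\dd s$, we have $\E|X_t-Y_t|^2\le C\tau^3$. The process $Y$ is adapted. It\^o's isometry on $[\tau,1]$ and the bound $\|\nabla g\|_\infty\le C2^j$ give
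\[
\Big|\E\Big[\Phi(B)\int_\tau^1\big(g(X_t)-g(Y_t)\big)\cdot\dd B_t\Big]\Big|\le C2^j\tau^{3/2}\le Cj^{3/2}4^{-j}.
\]
It remains to bound $\sum_{i=1}^{M-1}\E[\Phi(B)\xi_i]$.

\emph{Step 3: a Gaussian coordinate that translates one block.}
Fix $i$. Let $\varphi_i$ be the trapezoid that rises linearly from $0$ to $1$ on $I_{i-1}$, equals $1$ on $I_i$, returns linearly to $0$ on $I_{i+1}$, and vanishes elsewhere. Put
\[
Z_i=\tfrac12\big[(B_{t_i}-B_{t_{i-1}})-(B_{t_{i+2}}-B_{t_{i+1}})\big],\qquad\bar B=B-\varphi_iZ_i .
\]
Then $Z_i\sim\mathcal N(0,vI_d)$ and $\operatorname{Cov}(B_t,Z_i)=v\varphi_i(t)I_d$. Hence $Z_i$ is independent of $\bar B$.

The paths $B$ and $\bar B$ agree up to time $t_{i-1}$ and have the same increments within $I_i$. On this block, the process
\[
U_t=Y_t-Z_i=X_{t_{i-1}}+(t-t_{i-1})\,b(X_{t_{i-1}})+\bar B_t-\bar B_{t_{i-1}}
\]
is a function of $\bar B$. Stochastic integrals over $I_i$ are taken in the filtration
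\[
\mathcal G_t=\sigma(B_s:s\le t)\vee\sigma(B_{t_{i+2}}-B_{t_{i+1}}),\qquad t\in I_i .
\]
In this filtration $B$ is a Brownian motion on $I_i$, the variable $Z_i$ is known at time $t_i$, and $U$ is adapted. The value of $\xi_i$ is unchanged.

\emph{Step 4: integration by parts in $Z_i$.}
For $Z\sim\mathcal N(0,vI_d)$ and Lipschitz functions $G,H:\R^d\to\R$, the Gaussian covariance identity \citep{BGH} states that
\begin{equation}\label{eq:cov}
\E[G(Z)H(Z)]=\E[G(Z)]\,(T_vH)(0)+\E\Big[\nabla G(Z)\cdot v\int_0^1\big(\nabla T_{(1-\alpha^2)v}H\big)(\alpha Z)\,\dd\alpha\Big].
\end{equation}
Take a partition $(s_l)$ of $I_i$. Conditionally on $\bar B$, apply \eqref{eq:cov} with $Z=Z_i$ and
\[
G(z)=\Phi(\bar B+\varphi_iz),\qquad H(z)=\sum_lg(U_{s_l}+z)\cdot(\bar B_{s_{l+1}}-\bar B_{s_l}).
\]
Write $\nabla_i\Phi=\nabla G(Z_i)$, a vector of norm at most $e^K$. Take expectations and let the mesh tend to zero. All integrands are bounded, continuous and $\mathcal G$-adapted, so the Riemann sums converge in $L^2$. We obtain
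\begin{equation}\label{eq:ibp}
\E[\Phi(B)\xi_i]=\E\Big[\Phi(B)\int_{I_i}(T_vg)(U_t)\cdot\dd B_t\Big]+\E[\nabla_i\Phi\cdot V_i],
\end{equation}
where, with $\nabla$ now denoting the Jacobian matrix,
\[
V_i=\int_{I_i}\Gamma_t^\top\,\dd B_t,\qquad\Gamma_t=v\int_0^1\big(\nabla T_{(1-\alpha^2)v}\,g\big)(U_t+\alpha Z_i)\,\dd\alpha .
\]

By \eqref{eq:kill}, the first term on the right of \eqref{eq:ibp} is at most $C\sqrt\tau\,8^{-j}$ in absolute value. Its sum over $i$ is at most $C\tau^{-1/2}8^{-j}\le C4^{-j}$.

For the second term, \eqref{eq:bern} and $1-\alpha^2\ge1-\alpha$ give the deterministic bound
\[
|\Gamma_t|\le Cv2^j\int_0^1e^{-c(1-\alpha)v4^j}\,\dd\alpha\le C2^{-j}.
\]
Each coordinate of $V_i$ is thus the terminal value of a continuous martingale with bracket at most $C\tau4^{-j}$, and is sub-Gaussian with this variance proxy. The maximal inequality for sub-Gaussian variables, which needs no independence, yields
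\begin{equation}\label{eq:max}
\E\max_i|V_i|\le C2^{-j}\sqrt{\tau\log(2dM)}\le Cj4^{-j}.
\end{equation}

\emph{Step 5: summing the gradients.}
We claim that, almost surely,
\begin{equation}\label{eq:l1}
\sum_{i=1}^{M-1}|\nabla_i\Phi|\le2e^K .
\end{equation}
Since $\sum_i\varphi_i\le2$, the function $\Psi_w(z_1,\dots,z_{M-1})=\Phi(w+\sum_i\varphi_iz_i)$ is $2e^K$-Lipschitz for the norm $\max_i|z_i|$. By the theorems of Rademacher and Fubini, there is a point $z$ at which $\Psi_B$ is almost surely differentiable. By the Cameron--Martin theorem, $B+\sum_i\varphi_iz_i$ and $B$ have equivalent laws. Hence $\Psi_B$ is almost surely differentiable at $0$. Its partial gradients there are the vectors $\nabla_i\Phi$. The dual norm of $\max_i|z_i|$ is $\sum_i|z_i|$, which proves \eqref{eq:l1}.

By \eqref{eq:max} and \eqref{eq:l1},
\[
\sum_{i=1}^{M-1}\big|\E[\nabla_i\Phi\cdot V_i]\big|\le2e^K\,\E\max_i|V_i|\le Cj4^{-j}.
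\]
Adding the bounds from Steps 1, 2 and 4 completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dens}]
For a drift whose coordinates are bounded by $K$, \citet{QZ} prove that $p_t^-\le p_t(x,y)\le p_t^+$, where
\[
p_t^\pm=\prod_{i=1}^d\frac1{\sqrt{2\pi t}}\int_{|x_i-y_i|/\sqrt t}^\infty z\,e^{-(z\mp K\sqrt t)^2/2}\,\dd z .
\]
For $t\le1$, this implies
\[
c\,e^{-C|x-y|}\le t^{d/2}\,e^{|x-y|^2/(2t)}\,p_t(x,y)\le Ce^{C|x-y|}.
\]
In particular $p_t(x,y)\le Ct^{-d/2}$. As $\mu$ is supported in the unit ball, we also get $p_t\lesssim_kr$ on $k+[-5,5]^d$ for $t\in[1/2,1]$, and the same bound for $\rho$.

For the lower bound, restrict the time integral to $t\ge1-1/(2+2|k|)$. There $1/t\le1+1/(1+|k|)$, so for $|x|\le1$ and $y\in Q_k$,
\[
\frac{|x-y|^2}{2t}\le\frac{|k|^2}2+C(1+|k|).
\]
Hence $r\lesssim_k\rho$ on $Q_k$.

It\^o's formula applied to test functions shows that, in the sense of distributions,
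\[
\tfrac12\Delta\rho=\operatorname{div}(b\rho)+p_1-p_{1/2}.
\]
We apply standard interior estimates for the Laplacian \citep{GT} on successively smaller cubes between $k+[-5,5]^d$ and $Q_k$. These estimates are linear and translation invariant, so every norm below is $\lesssim_kr$.

The right side is the divergence of a bounded field plus a bounded function, so the Calder\'on--Zygmund estimate gives $\rho\in W^{1,2d}$. Since $b$ is Lipschitz, the right side then lies in $L^{2d}$, and $\rho\in W^{2,2d}$. By Morrey's embedding, $\nabla\rho$ is bounded. The equation now shows that $\Delta\rho$ is bounded. Thus $\rho$ is locally the sum of a harmonic function and the Newtonian potential of a bounded function. Its gradient therefore has the modulus of continuity $s\log(2+1/s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By Lemma~\ref{lem:dens}, for every cell $A$ and every starting point $x$,
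\[
\E_x\int_0^1\one_A(X_t)\,\dd t\le\int_0^1\min\{1,C(J^2t)^{-d/2}\}\,\dd t\le C\gamma .
\]
Let $|f|\le\one_A$ and $S=\int_{1/2}^1f(X_t)\,\dd t$. Expanding a power of the occupation time of $A$ over ordered times and using the Markov property, we find
\[
\E|S|^q\le q!\,\rho(\one_A)\,(C\gamma)^{q-1}\qquad\text{for all integers }q\ge1 .
\]
Bernstein's inequality in its moment form \citep[Theorem 2.10]{BLM} shows that, with probability at least $1-2e^{-s}$,
\[
|\rho_N(f)-\rho(f)|\le C\Big(\sqrt{\frac{\rho(\one_A)\gamma s}N}+\frac{\gamma s}N\Big).
\]
Here $\rho(\one_A)\lesssim_ka$, and $Na=nJ^{-d}$ is comparable to $J^{2\beta}$. For $s=C\log J$, the right side is $\lesssim_ka(\omega+\omega^2)\le Ca\omega$, because $\omega\le C/J$.

Apply this bound to the entries of $\psi_A\psi_A^\top$ and, after normalization by \eqref{eq:D}, to those of $\psi_AD$. There are at most $CJ^d$ such functions, and $n\le J^{2\beta+d}$. If the constant in $s$ is large, we obtain an event $\Omega_1$ of probability at least $1-1/n$ on which, for all cells,
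\[
|\hat G_A-G_A|\lesssim_ka\omega,\qquad|\rho_N(\psi_AD)|\lesssim_ka\omega J^{-\beta}.
\]
The eigenvalues of $G_A$ are $\asymp_ka$, and $\omega\le C/J$. For $C_0$ large, the condition $J\ge C_0e^{C_0|k|}$ therefore ensures that $G_A/2\preceq\hat G_A\preceq2G_A$ on $\Omega_1$. In particular, $\rho_N(f^2)\le2\rho(f^2)$ on $\Omega_1$ for all $f\in\mathcal V$.

Since the paths are independent, $\M(f)$ is the terminal value of a continuous martingale with bracket $\rho_N(f^2)/N$. The exponential martingale inequality gives, for deterministic $f\in\mathcal V$ and $u>0$,
\begin{equation}\label{eq:mart}
\PP\big(|\M(f)|>u,\ \Omega_1\big)\le2\exp\Big(-\frac{Nu^2}{4\rho(f^2)}\Big).
\end{equation}
Every entry $f$ of $\psi_A$ has $\rho(f^2)\lesssim_ka$. A second union bound yields an event $\Omega\subset\Omega_1$ with $\PP(\Omega^c)\le2/n$ on which
\[
|\M(\psi_A)|\lesssim_k\sqrt{a\log J/N}\le Ca\delta\qquad\text{for all cells }A.
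\]
This proves (i). Integrating the tail bound \eqref{eq:mart} proves (ii).
\end{proof}

\end{document}
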